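# Maintaining a Well-Conditioned Basis Matrix with Few Exchanges per Update

Claude

*Autonomous unpublished manuscript*

## Abstract

A basis preconditioner has to follow the column scaling factors of an $m\times n$ matrix as they change. When one factor changes, one column exchange repairs a maximum weight basis, but the quality of that basis depends on the matrix entries. The quality of a maximum volume basis does not, but the usual algorithm can take $r=\min\{m,n-m\}$ exchanges to repair it. We ask how small a deterministic method can keep the scaled tableau matrix, over arbitrary sequences of such changes, if the number of exchanges after every change is limited. With one exchange, entries of size $\exp(\Omega(\sqrt{n/\log n}))$ are unavoidable for some matrices, even if the matrix is known in advance. With two exchanges, a simple algorithm keeps all entries below $r^{(3/4)\log r+O(1)}$ indefinitely in exact arithmetic. With $O(\log^8 r)$ exchanges, a bound polynomial in $r$ is attained, by a method that is not claimed to run in polynomial time.

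## 1 Introduction

An interior point method for linear programming solves a sequence of systems

$$AD^2A^T\Delta\boldsymbol y=\boldsymbol b, \tag{1}$$

in which the $m\times n$ matrix $A$ of rank $m$ is fixed and the positive scaling factors $D=\operatorname{diag}(d_j)$ vary. A basis preconditioner replaces $AD$ by $m$ of its columns. Every exchange of a basic column requires an update of a factorization, so one would like to follow $D$ with few exchanges.

Schork and Gondzio [14] compare two ways of selecting the columns. A *maximum weight basis* is chosen greedily by the size of $d_j$. Its condition number bound is independent of $D$ but depends on the entries of $A$ [11]. A *$\rho$-maximum volume basis* has all scaled tableau entries bounded by $\rho$, which bounds the condition number of the preconditioned system by $1+\rho^2m(n-m)$ for all data.

The two also differ in how they react to an *update*, by which we mean an arbitrary change of a single $d_j$. A maximum weight basis needs at most one exchange. For a maximum volume basis, one update can set off a cascade that replaces every column. This paper asks whether the advantages can be combined: can $\rho$ be kept small, independently of the data, with few exchanges after *every* update?

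Let $r=\min\{m,n-m\}$. The answers for deterministic methods are as follows.

| Exchanges per update | Bound on the scaled tableau | |
|---|---|---|
| $1$ | $\exp(\Omega(\sqrt{n/\log n}))$ is unavoidable for some $A$ | Theorem 4.2 |
| $2$ | $r^{(3/4)\log r+O(1)}$ for every $A$ | Theorem 3.1 |
| $O(\log^8 r)$ | $r^{O(1)}$ for every $A$, with unrestricted computation | Theorem 5.5 |

The upper bounds do not depend on the number or the size of the updates. An interior point iteration can be treated as a batch of updates. Factors that are still within a factor 2 of their stored values may be left out of the batch, at the price of a factor 4 in $\rho$.

Exchange algorithms that increase the volume are studied for a fixed matrix in [1, 8, 12]. The volume argument behind them limits the total number of exchanges, but does not prevent these from falling into one update. The dynamic algorithms in [4] maintain a column basis without controlling its conditioning, and [17] bounds the movement of a low-rank subspace that need not be spanned by columns. For updates fixed in advance, known couplings of determinantal measures [3, 10] give a randomized method with one exchange and a polynomial bound in expectation (see Section 5). That guarantee does not apply when the updates depend on the chosen bases. We know of no earlier deterministic method that combines $o(r)$ exchanges in every update with a data-independent subexponential bound.

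Throughout, $r\ge2$, logarithms are natural and arithmetic is exact. $\mathbf 1_S$ is the indicator vector of $S$, $\triangle$ is the symmetric difference, and $\operatorname{osc}(y)=\max_j y_j-\min_j y_j$. The set $I-i+p$ is $I$ with $i$ replaced by $p$.

## 2 Background

A basis is an index set $B$ of size $m$ with $A_B$ nonsingular. Its volume is $\operatorname{vol}(B)=|\det A_BD_B|$. Its scaled tableau matrix is $T=D_B^{-1}A_B^{-1}A_{B^c}D_{B^c}$, with rows indexed by $B$ and columns by the complement $B^c$. For any other basis $B'$,

$$\operatorname{vol}(B')/\operatorname{vol}(B)=\left|\det T_{B\setminus B',\,B'\setminus B}\right|. \tag{2}$$

The basis has *$\rho$-maximum volume* if all entries of $T$ are at most $\rho$ in magnitude. The number of exchanges needed to get from $B$ to $B'$ is $\operatorname{dist}(B,B')=|B\setminus B'|\le r$.

**Definition 2.1.** *An $(s,\rho)$-strategy for $A$ is a deterministic rule that chooses a $\rho$-maximum volume basis for the initial scaling and after every update, such that consecutive bases have distance at most $s$. The rule may use $A$ and the entire past, but not the future updates.*

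The algorithm of [8, 14] pivots on entries larger than $\rho$ until none is left. It can need $r$ exchanges in one update, however large $\rho>1$ is. Let $T$ be $r\times r$ and tridiagonal, with $\rho$ on the diagonal, $\varepsilon$ above it and $-\varepsilon$ below it, and double the first column. For small $\varepsilon$ the only entry exceeding $\rho$ is the first diagonal one. Each pivot then lifts the next diagonal entry, and no other, above $\rho$.

Both upper bounds use the quantities

$$V_k=\max\{\operatorname{vol}(B')/\operatorname{vol}(B):\operatorname{dist}(B,B')\le k\}.$$

By (2), $V_k$ is the largest magnitude of a minor of $T$ of order at most $k$, the empty minor being 1. An update of $d_j$ rescales one row or one column of $T$, which we call *line $j$*. The *line step* pivots on an entry of largest magnitude in the rescaled line if that magnitude exceeds 1, and does nothing otherwise.

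**Lemma 2.2.** *An update followed by the line step increases $V_k$ by a factor of at most $k+1$.*

*Proof.* Let $V_k$ denote the values before the update. Let $\gamma$ be the maximum of 1 and the magnitudes in the rescaled line $j$. Consider a basis $B'$ at distance $l$ from $B$. If $j\notin B\triangle B'$, the ratio (2) is unchanged. Otherwise, expansion along line $j$ bounds it by $l\gamma V_{l-1}$. This settles the case $\gamma=1$.

If $\gamma>1$, the new basis $B^+$ has volume $\gamma\operatorname{vol}(B)$, and $j\in B\triangle B^+$. Let $\operatorname{dist}(B^+,B')\le k$. If $j\in B\triangle B'$, then $l\le k+1$, so $\operatorname{vol}(B')/\operatorname{vol}(B^+)\le(k+1)V_k$. If not, then $j$ lies in both $B\triangle B^+$ and $B^+\triangle B'$. Hence $l\le k$ and the ratio is at most $V_k/\gamma$. □

## 3 Two Exchanges per Update

Algorithm 1 follows the line step by a single step of the algorithm in [8], and then stops even if large entries remain. It takes $O(m(n-m))$ arithmetic operations.

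**Algorithm 1** two-exchange update

**Require:** basis $B$, its scaled tableau $T$, a new value of $d_j$
1. Rescale line $j$ of $T$ and perform the line step.
2. Find an entry of largest magnitude in $T$. If that magnitude exceeds 1, pivot on the entry.

The analysis adapts Wilkinson's argument for complete pivoting [16] to a process that never terminates. The constant $3/4$ also occurs in Foster's bound for rook pivoting [7].

**Theorem 3.1.** *Started from a 1-maximum volume basis, Algorithm 1 is a $(2,\rho)$-strategy for every $A$, with*

$$\rho=2(r+1)^{5/2}\prod_{k=2}^r k^{\frac{3}{2(k-1)}}=r^{\frac34\log r+O(1)}.$$

*Proof.* Let $u_k(t)=\log V_k$ after step 1 of update $t$, and let $g_t=u_1(t)$. For $t\le0$ use the initial values, so that $g_t=0$.

Step 2 moves the basis by distance at most 1 and multiplies its volume by $e^{g_t}$. It therefore leaves $\log V_k\le u_{k+1}(t)-g_t$. Lemma 2.2 and Hadamard's inequality give, for all integers $t$,

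$$u_k(t+1)\le u_{k+1}(t)-g_t+\log(k+1), \tag{3}$$

$$u_k(t)\le kg_t+\tfrac k2\log k. \tag{4}$$

Since $u_{r+1}=u_r$, these imply $u_r(t+1)\le(1-1/r)u_r(t)+\frac32\log(r+1)$. Initially $u_r\le\frac r2\log r$, so by induction

$$u_r(t)\le\tfrac32r\log(r+1)\quad\text{for all }t. \tag{5}$$

Fix $t$ and let $a_k$ be the mean of $g_t,\dots,g_{t-k+1}$. Applying (3) repeatedly, starting from $u_1(t)$, yields

$$ka_k\le u_k(t-k+1)+\log k!.$$

With (5) this gives $a_r\le\frac52\log(r+1)$. With (4) it gives $a_k\le g_{t-k+1}+\frac32\log k$, and hence

$$(k-1)a_{k-1}=ka_k-g_{t-k+1}\le(k-1)a_k+\tfrac32\log k.$$

Dividing by $k-1$ and summing over $k=2,\dots,r$, we obtain

$$g_t=a_1\le\tfrac52\log(r+1)+\tfrac32\sum_{k=2}^r\frac{\log k}{k-1}.$$

After step 2, $\log V_1\le u_2(t)-g_t\le g_t+\log2$ by (4). □

The bound on $a_r$ shows more. Over any $r$ consecutive updates, the geometric mean of the largest tableau entries is at most $2(r+1)^{5/2}$.

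## 4 One Exchange per Update

It will be shown that no rule can do without the second exchange. We first find a pivot column that causes growth whichever pivot row is chosen. We then build one fixed matrix in which updates can produce any such column.

Fix $q=\lceil e^{12}\rceil$. For an $h\times q$ matrix $G$ with nonzero maximal minors, let $P(G)$ be the mean of $\log|\det G_I|$ over all sets $I$ of $q$ rows. Given $\alpha\in\mathbb R^h$ with nonzero entries, let $G^{(p)}$ be the matrix with rows $G_i-(\alpha_i/\alpha_p)G_p$ for $i\ne p$.

**Lemma 4.1.** *Let $k$ be sufficiently large, $k/2\le h\le k$ and $\theta=1+k^{-q-5}$. Assume that $0<|\det G_I|\le e^k$ for all $I$ and that $P(G)\ge-k$. Then there are $\alpha_i=\pm\theta^{z_i}$, with integers $|z_i|\le k^{q+8}$, such that for every $p$ the matrix $G^{(p)}$ has nonzero maximal minors and $P(G^{(p)})\ge P(G)+1$.*

*Proof.* Let $P_p$ be the mean of $\log|\det G_I|$ over the sets $I\ni p$. The mean of the $P_p$ is $P=P(G)$ and each is at most $k$, so $|P_p|\le2k^2$. Put $\sigma_i=\exp((1-1/h)P_i)$. For the moment let $\alpha_i=\sigma_i\xi_i$, with $\xi_i$ independent and uniform on $[-1,1]$.

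For $p\notin I$, multilinearity gives

$$\det G^{(p)}_I=\det G_I+\sum_{i\in I}b_i\,\xi_i/\xi_p,\qquad |b_i|=\frac{\sigma_i}{\sigma_p}\,|\det G_{I-i+p}|.$$

For fixed $p$, the mean of $\log|b_i|$ over all $I\not\ni p$ and $i\in I$ is

$$\Big(1-\frac1h\Big)\Big(\frac{hP-P_p}{h-1}-P_p\Big)+P_p=P.$$

Let $W_{p,I}=|\det G_I^{(p)}|/\|b\|_2$, and let $U_p$ be the mean of $\log W_{p,I}$ over $I$. The inequality of arithmetic and geometric means, applied to the $b_i^2$, gives

$$P(G^{(p)})\ge P+\tfrac12\log q+U_p\ge P+6+U_p. \tag{6}$$

Every hyperplane section of a unit cube has volume at most $\sqrt2$ [2]. Thus $\sum b_i\xi_i/\|b\|_2$ has density at most 1. Conditionally on $\xi_p$ it follows that $\Pr[W_{p,I}\le x]\le2x$, and so $\mathbb E\,W_{p,I}^{-1/2}\le3$. The variables for disjoint sets $I$ are conditionally independent.

We now use Hoeffding's averaging argument [9]. Let $l=\lfloor(h-1)/q\rfloor$. Then $U_p$ is the average, over all families of $l$ disjoint sets $I$, of the mean of $\log W_{p,I}$ within the family. By convexity $\mathbb E\,e^{-lU_p/2}\le3^l$, and hence $\Pr[U_p\le-4]\le2^{-l}$.

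With probability at least $1-k2^{-l}-3/k>0$ we therefore have

$$U_p>-4,\qquad W_{p,I}\ge k^{-q-2},\qquad|\xi_p|\ge k^{-2}\qquad\text{for all }p\text{ and }I.$$

Fix such an outcome and round each $|\alpha_i|$ down to a power of $\theta$. Each ratio $\xi_i/\xi_p$ changes by at most $k^{-q-3}$. Thus $W_{p,I}$ changes by at most $\sqrt q\,k^{-q-3}\le W_{p,I}/2$. The minors stay nonzero, and (6) gives an increase of at least $2-\log2>1$. Finally, $|\log|\alpha_i||\le3k^2$ implies the bound on $z_i$. □

**Theorem 4.2.** *There is a constant $\beta>0$ such that for every sufficiently large $n$ some rational matrix with $n$ columns and full row rank has no $(1,\rho)$-strategy with $\rho\le\exp(\beta\sqrt{n/\log n})$.*

*Proof.* Let $k$ be large and even, and put $\rho=\lceil e^{k/(5q)}\rceil$. We construct a matrix with $O(k^2\log k)$ columns that has no $(1,\rho)$-strategy. Padding with zero columns then proves the theorem.

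*The matrix.* Let $\gamma_1,\dots,\gamma_\Gamma$ be the numbers $0$, $-1$ and $\theta^{\pm2^a}$ for integers $0\le a\le(q+8)\log_2k$. Then $\Gamma=O(\log k)$. Zero and every value $\alpha_i$ allowed in Lemma 4.1 are products of subsets of these numbers.

Name the unit vectors $e_i$ and $f_{t,i,l}$, where $1\le i\le k$, $1\le t\le k/2$ and $1\le l\le\Gamma$. Write also $f_{t,i,\Gamma+1}=e_i$. The columns and their initial scaling factors are:

- factor $1$: the vectors $e_i$, and $q$ *test columns* $\frac1{2k\rho}\sum_i(i/k)^{a}e_i$ for $0\le a<q$;
- factor $\Lambda^{-1}$: the vectors $f_{t,i,l}$ with $l\le\Gamma$;
- factor $\Lambda^{-2}$: the pairs of *switches* $f_{t,i,l}-f_{t,i,l+1}$ and $f_{t,i,l}-\gamma_lf_{t,i,l+1}$, and the vectors $v_t=\sum_if_{t,i,1}$.

Each update will *raise* a column of the last group to factor $\Lambda$. Choose $\Lambda>1$ so that every nonzero entry of every unscaled tableau exceeds $\rho/\Lambda$ in magnitude. In a $\rho$-maximum volume basis, a nonzero entry $T_{ij}$ then requires $d_i\ge d_j$. Consequently:

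$(*)$ For every $x$, the basic columns with factor at least $x$ span all columns with factor at least $x$.

In particular, a column with factor $\Lambda^{-2}$ is never basic.

*The start.* Assume that a $(1,\rho)$-strategy is given. Its initial basis contains no test column. Otherwise, expanding each $e_i$ in the basis and comparing the coefficients of that test column would give $1\le k\rho/(2k\rho)$. By $(*)$ the initial basis consists of the unit vectors.

*The rounds.* We maintain the following before round $t$. The raised columns are linearly independent, and hence basic by $(*)$. The basic columns with factor 1 are $k-t+1$ of the vectors $e_i$, which we call *live*. Let $G$ be the part of the scaled tableau in the live rows and the test columns. It expresses the test columns through the live vectors modulo the span of the raised columns. Its entries are at most $\rho$, so

$$\log|\det G_I|\le q\log(q\rho)=k/5+O(1). \tag{7}$$

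Initially the Vandermonde formula gives nonzero minors and $P(G)\ge-k/5-O(\log k)$.

In round $t$, take $\alpha$ from Lemma 4.1 and set $\alpha_i=0$ if $e_i$ is not live. For each $i$, and for $l=\Gamma,\dots,1$ in this order, raise one switch of the pair $(t,i,l)$. Choose the switches so that their multipliers, 1 or $\gamma_l$, have product $\alpha_i$.

Each of these updates increases the rank of the columns with factor at least 1, because it brings in the new coordinate $f_{t,i,l}$. By $(*)$ the single exchange must let the switch enter and a column with factor below 1 leave. The live vectors and $G$ do not change.

Now $v_t\equiv\sum_i\alpha_ie_i\not\equiv0$ modulo the raised columns. Raise $v_t$. It must enter the basis and all raised columns must stay, so some live $e_p$ leaves. This replaces $G$ by $G^{(p)}$.

Every round keeps the minors nonzero and increases $P(G)$ by at least 1. After $k/2$ rounds $P(G)\ge3k/10-O(\log k)$, which contradicts (7). □

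## 5 A Polynomial Bound

Complete pivoting can have quasi-polynomial growth, although every matrix has a row order with polynomial growth [15]. This suggests planning the exchanges ahead. The difficulty is that further updates arrive while a plan is carried out.

We keep plans at several resolutions and refine each part just before it is needed. One refinement shortens the steps by a factor of about $R\approx\log r$ and perturbs the scaling factors by $R^{O(1)}$, so the total perturbation is polynomial in $r$. Rebuilding on several time scales is a standard device [13]. The restriction to a small set of columns and the tilt towards a sample, both used below, are related to intermediate sampling [6] and to localization schemes [5].

Put $w_j=2\log d_j$ and

$$\nu_w(B)=(\det A_B)^2\exp\Big(\sum_{j\in B}w_j\Big),\qquad\delta_w(B)=\log\max_{B'}\frac{\nu_w(B')}{\nu_w(B)}.$$

We call a vector added to $w$ a *tilt*. Up to a common factor, the tilt $c\mathbf 1_X$ for a basis $X$ multiplies $\nu_w(B)$ by $e^{-c\operatorname{dist}(B,X)}$. Let $\mathbb P_w$ be the distribution on bases proportional to $\nu_w$.

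A random set $Y$ is *determinantal with kernel $K$* if $\Pr[I\subseteq Y]=\det K_{II}$ for all $I$. We use two published facts.

- $\mathbb P_w$ is determinantal, and its kernel is the orthogonal projector onto the row space of $AD$ [10].
- Determinantal sets with symmetric kernels $0\preceq K\preceq K'\preceq I$ can be coupled so that the first is contained in the second [3, extending 10].

**Lemma 5.1.** *Let $J$ be an index set and $\lambda\ge0$. Then $Y\sim\mathbb P_w$ and $Y'\sim\mathbb P_{w+\lambda\mathbf 1_J}$ can be coupled so that $Y\cap J\subseteq Y'\cap J$ and $Y'\setminus J\subseteq Y\setminus J$. Moreover, $\operatorname{Var}|Y\cap J|\le|J|/4$.*

*Proof.* Let $E$ and $F$ consist of the columns of $AD$ inside and outside $J$. The kernel of $Y'\cap J$ is $K_\lambda=E^T(EE^T+e^{-\lambda}FF^T)^{-1}E$. It increases with $\lambda$, which couples the parts inside $J$.

Given that the part inside $J$ is $I$, the remainder is determinantal with kernel the projector onto $\{F^Tx:E_I^Tx=0\}$. This space does not depend on $\lambda$ and shrinks as $I$ grows, which couples the parts outside $J$. The variance is $\operatorname{tr}(K_0-K_0^2)\le|J|/4$. □

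Taking singletons for $J$ shows that, if $w$ and $w'$ differ in $h$ components, their samples can be coupled at distance at most $h$. Also $\mathbb E\|T\|_F^2\le m(n-m)$ under $\mathbb P_w$, by (2). Together these give the randomized method mentioned in the introduction.

Conditioning on a possible value of $Y\setminus S$ is the limit of sending the components of $w$ outside $S$ to $\pm\infty$. By compactness, the couplings and the variance bound carry over to such conditional distributions.

For a basis $X$, let $Q(S)$ be the set of bases $B$ with $B\triangle X\subseteq S$, and let $Z_w(S)=\sum_{B\in Q(S)}\nu_w(B)$.

**Lemma 5.2.** *Assume that $Z_w(S\cup S')\le e^{|S'|}Z_w(S)$ for all $S'$. Let $Y$ be drawn from $\mathbb P_w$ conditioned on $Q(S)$. Then for $c\ge2$ and $\eta=e^{-(c-2)/6}$,*

$$\mathbb E\exp\delta_{w+c\mathbf 1_Y}(Y)\le e^{\eta|S|}.$$

*Proof.* Let $B$ be any basis, $S'=(B\triangle X)\setminus S$ and $h=|S'|$. Condition $\mathbb P_w$ once on agreeing with $B$ outside $S$, and once on agreeing with $X$ outside $S$. The two samples can be coupled at distance at most $h$. The first equals $B$ with probability at least $\nu_w(B)/Z_w(S\cup S')$. Hence

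$$\nu_w(B)\le e^h\sum_{B'\in Q(S),\ \operatorname{dist}(B,B')\le h}\nu_w(B').$$

For $Y\in Q(S)$ we have $h\le2\operatorname{dist}(Y,B)$. Every $B'$ in the sum therefore has $\operatorname{dist}(Y,B')\le3\operatorname{dist}(Y,B)$, and

$$\nu_w(B)\,e^{-c\operatorname{dist}(Y,B)}\le\sum_{B'\in Q(S)}\nu_w(B')\,\eta^{|Y\triangle B'|}.$$

Maximize over $B$, divide by $\nu_w(Y)$ and take the expectation. The result is at most

$$\frac1{Z_w(S)}\sum_{B'\in Q(S)}\nu_w(B')\sum_{Y\in Q(S)}\eta^{|Y\triangle B'|}\le(1+\eta)^{|S|}.\qquad\square$$

From now on let

$$R=\lceil C_0\log(r+1)\rceil,\qquad c=70\log R,\qquad N=R+\lceil34c\rceil,$$

where $C_0$ is a sufficiently large absolute constant. A *waypoint* is a pair $(X,y)$ of a basis and a tilt. It is *$h$-good at $w$* if $\delta_{w'+y}(X)\le h$ for some $w'$ that differs from $w$ in at most $h$ components.

**Lemma 5.3.** *If $(X,u-c\mathbf 1_X)$ is $h$-good at $w$, then there is a basis $\tilde X$ with $\operatorname{dist}(\tilde X,X)\le h$ such that*

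$$\nu_{w+u}(B)\le\nu_{w+u}(\tilde X)\,e^{Rh-c\operatorname{dist}(B,X)}\quad\text{for all bases }B. \tag{8}$$

*Proof.* Keep the tilt $u-c\mathbf 1_X$ fixed, pass from $w'$ to $w$ by at most $h$ updates, and perform the line step after each. Since $\delta=2\log V_r$, Lemma 2.2 shows that the resulting basis $\tilde X$ has $\delta\le h+2h\log(r+1)$. Adding $c\mathbf 1_X$ multiplies $\nu(B)/\nu(\tilde X)$ by at most $e^{ch-c\operatorname{dist}(B,X)}$. Finally, $1+2\log(r+1)+c\le R$. □

Two waypoints $(X,y)$ and $(X',y')$ form a *$k$-link* if $\operatorname{dist}(X,X')\le k$ and $\operatorname{osc}(y'-y)\le3c$. The next lemma cuts a link into about $R$ pieces while hardly increasing the total length.

**Lemma 5.4.** *Let $k\ge R^8$ and $k'=(1+3/R)k/R$. Let $(X,y)$ and $(X',y')$ form a $k$-link, and let both be $(k/R^3)$-good at $w$. Then there are bases $Y_1,\dots,Y_N$ and tilts $u_1,\dots,u_N$ such that*

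*(i) $u_1=y+c\mathbf 1_X$, $u_N=y'+c\mathbf 1_{X'}$, and $\operatorname{dist}(Y_1,X)$ and $\operatorname{dist}(Y_N,X')$ are at most $k/(2R)$;*

*(ii) $\operatorname{dist}(Y_a,Y_{a+1})\le k'$, $\operatorname{osc}(u_{a+1}-u_a)\le1$ and $\operatorname{osc}(u_a-y)\le8c$;*

*(iii) $\delta_{w+y_a}(Y_a)\le k/R^5$, where $y_a=u_a+c\mathbf 1_{Y_a}$.*

*Proof.* *The tilts.* Let $J=X'\setminus X$ and

$$u^-=y+8c\mathbf 1_{X\cap X'}+4c\mathbf 1_{X\setminus X'},\qquad u^+=u^-+8c\mathbf 1_J.$$

Join $y+c\mathbf 1_X$, $u^-$, $u^+$ and $y'+c\mathbf 1_{X'}$ by three straight legs. Divide these into $\lceil7c\rceil$, $\lceil8cR^2\rceil$ and $\lceil10c\rceil$ equal steps. This gives $M\le R^3$ grid points $u$. Each step has oscillation at most 1, and $\operatorname{osc}(u-y)\le8c$ throughout.

Adding a vector $z$ with $\min_Xz\ge\max_{X^c}z$ does not increase $\delta(X)$. The vector $u^--y-c\mathbf 1_X$ has this property for $X$. Since $\operatorname{osc}(y-y')\le3c$, the vector

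$$u^+-y'-c\mathbf 1_{X'}=(y-y')+7c\mathbf 1_{X'}+4c\mathbf 1_{X\setminus X'}$$

has it for $X'$. Thus Lemma 5.3 applies with $h=k/R^3$ on the first leg with centre $X$, and on the third leg with centre $X'$. A tilt on the middle leg differs from $u^-$ in at most $k$ components, so there the lemma applies with centre $X$ and $h=2k$. Let $\tilde X_u$ be the bases it provides. All are within distance $2k$ of $X$.

*A small set of columns.* Let $S_0$ be the union of $X\triangle X'$ and all $\tilde X_u\triangle X$, so that $|S_0|\le2k+4Mk$. Choose $S\supseteq S_0$ to maximize

$$\sum_u\log Z_{w+u}(S)-|S|.$$

Every term of the sum is monotone in $S$, so the hypothesis of Lemma 5.2 holds for each $w+u$. Summing (8) over $Q(S)$ and using $\tilde X_u\in Q(S_0)$ gives

$$Z_{w+u}(S)\le Z_{w+u}(S_0)\,e^{2Rk}(1+e^{-c/2})^{|S|}.$$

Comparing the objective at $S$ and at $S_0$, we obtain $|S|\le|S_0|+M(2Rk+R^{-35}|S|)$. Hence $|S|\le R^5k$.

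*The bases.* For every grid point draw $Y_u$ from $\mathbb P_{w+u}$ conditioned on $Q(S)$. Along the middle leg, couple consecutive samples by Lemma 5.1. For a given $u$, each of the following statements fails with probability at most $1/(4M)$.

- (a) $\delta_{w+u+c\mathbf 1_{Y_u}}(Y_u)\le k/R^5$. This follows from Lemma 5.2 and Markov's inequality, because $\eta\le R^{-11}$ and $\eta|S|+\log(4M)\le k/R^5$.
- (b) On an outer leg, $Y_u$ is within distance $k/(2R)$ of the centre. If $\Delta$ denotes this distance, then (8) gives $\mathbb E\,e^{c\Delta/2}\le\exp(k/R^2+e^{-c/4}|S|)\le\exp(2k/R^2)$, and Markov's inequality applies.
- (c) On the middle leg, $|Y_u\cap J|$ is within $k/R^2$ of its mean. Chebyshev's inequality bounds the failure probability by $R^4/(4k)$.

Fix an outcome in which all these statements hold. On the outer legs, consecutive bases have distance at most $k/R$.

On the middle leg $u=u^-+\lambda\mathbf 1_J$. The derivative of $\mathbb E|Y_u\cap J|$ with respect to $\lambda$ is the variance, which is at most $k/4$. By the coupling, the distance of any two bases on this leg is the difference of their values $|Y_u\cap J|$. Consecutive distances are therefore at most $3k/R^2$, and they add up to at most $k$.

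Thin out the middle leg as follows. Keep both ends, and keep a point as soon as the distance from the last kept basis reaches $k/R$ or $\lambda$ has advanced by at least $1/2$. At most $R+16c+1$ steps remain, each with distance at most $k'$ and oscillation at most 1. The three legs now have at most $N$ points in total. Repeat the last point to obtain exactly $N$. □

**Theorem 5.5.** *Every matrix $A$ has an $(s,\rho)$-strategy with $s=O(\log^8r)$ and $\rho=r^{700}$.*

*Proof.* If $r<R^8$, choose a basis of globally largest volume after each update. Otherwise let $k_0=r$ and $k_{l+1}=(1+3/R)k_l/R$. Let $L\ge1$ be the first index with $k_L<R^8$. Then $k_L\ge R^7$ and $L\le2\log r/\log R$, so $cL\le140\log r$.

Time is counted in updates. Put $\tau_l=N^{L-l}$. For large $C_0$,

$$\frac{\tau_l}{k_l}=\frac1{k_L}\Big(\frac{N(1+3/R)}R\Big)^{L-l}\le\frac{e^{36cL/R}}{R^7}\le\frac2{R^7}. \tag{9}$$

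On each level $l=0,\dots,L$ we create waypoints numbered $1,2,\dots$, and let waypoint 0 be a copy of waypoint 1. Operations due at the same time are done in order of increasing level.

- At time $(i-1)\tau_0$, waypoint $i$ of level 0 is created as $(X,0)$, where $X$ maximizes the current $\nu_w$.
- At time $(i-1)\tau_l$, for $l<L$, Lemma 5.4 is applied to waypoints $i-1$ and $i$ of level $l$, with $k=k_l$ and the current $w$. The pairs $(Y_a,y_a)$ become waypoints $(i-1)N+1,\dots,iN$ of level $l+1$.

Waypoint $i$ of level $l$ thus exists by time $(i-1)\tau_l$, and no future update is used. We show by induction on $l$ that consecutive waypoints form $k_l$-links, and that waypoint $i$ is $(k_l/R^3)$-good from its creation until time $i\tau_l$. This justifies every application of the lemma.

On level 0, links are immediate and goodness follows from (9). On level $l+1$, two consecutive waypoints from the same application have distance at most $k_{l+1}$ by (ii). If they come from successive applications, (i) shows that they have the same tilt $u$ and distance at most $k_l/R$. In both cases their tilts $y_a$ differ by oscillation at most $1+2c\le3c$. Each has $\delta\le k_l/R^5$ when created and is needed for at most $\tau_l$ further updates. By (9), both numbers are at most $k_{l+1}/R^3$. This completes the induction.

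At time $t$, take waypoint $t$ of level $L$, say $(X,y)$, and output a basis $B_t$ that maximizes $\nu_{w+y+c\mathbf 1_X}$. By (8), $c\operatorname{dist}(B_t,X)\le k_L/R^2$. Hence

$$\operatorname{dist}(B_t,B_{t+1})\le3k_L<3R^8.$$

By (ii), each level adds at most $9c$ to the oscillation of the tilts. Therefore $\operatorname{osc}(y+c\mathbf 1_X)\le10cL\le1400\log r$. Since $B_t$ is a maximizer under this tilt, one exchange increases $\nu_w$ by a factor of at most $r^{1400}$. By (2), the scaled tableau entries are at most $r^{700}$. □

## 6 Concluding Remarks

The single exchange that repairs a maximum weight basis is incompatible with a polynomial bound on the scaled tableau, whatever deterministic rule selects it. A second exchange already gives a quasi-polynomial bound for all data and all time, and polylogarithmically many give a polynomial one.

Theorem 5.5 is an existence result. Its constants have not been optimized, and its proof uses global volume maximization. We do not know whether a constant number of exchanges can maintain a polynomial bound, or whether the guarantee of Theorem 5.5 can be met in polynomial time.

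The upper bounds apply in particular to scaling factors generated by an interior point method. The updates in Theorem 4.2 are adversarial, and it is not claimed that they arise along a central path.
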